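# Banach Spaces That Admit a Weakly Convergent Bregman–Fejér Algorithm for Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Weak convergence theorems for the forward-reflected-backward algorithm and related methods in Banach spaces usually assume that the duality mapping, or the gradient of a Bregman function, is sequentially weakly continuous. We prove that this assumption is necessary, up to a change of the Bregman function. The space is separable and reflexive. Bregman functions are supercoercive, and are bounded, uniformly convex and uniformly smooth on bounded sets. We consider all deterministic algorithms that use values and resolvents of the operator and never increase the Bregman distance to any solution plus a vanishing correction computed by the algorithm. Some such algorithm, for some Bregman function, converges weakly on all solvable smooth convex minimization problems if and only if the space has a Bregman function with sequentially weakly continuous gradient. Among Banach function spaces on a Euclidean domain, only those isomorphic to a Hilbert space have this property. In $L_p$ and $W^{k,p}$, $1<p<\infty$, $p\ne2$, no choice of such an algorithm and Bregman function guarantees weak convergence.

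**Keywords**

Variational inequality, Bregman distance, Fejér monotonicity, forward-reflected-backward algorithm, weakly continuous gradient, Banach space, weak convergence

## 1. Introduction

Monotone variational inequalities give a common language for convex minimization, saddle point problems and nonlinear boundary value problems [2, 3]. For a closed convex subset $C$ of a Banach space $E$ and a monotone operator $A:E\to E^*$, the problem is

$$\text{find } x\in C:\quad \langle Ax,y-x\rangle\ge0\quad\forall y\in C. \tag{1}$$

In a Hilbert space, problems with a Lipschitz operator are solved by the extragradient method [4], by Popov's method [5], or by the forward-reflected-backward algorithm of Malitsky and Tam [6],

$$x_{n+1}=P_C(x_n-2\lambda Ax_n+\lambda Ax_{n-1}).$$

The convergence proofs follow one plan. The squared distance to every solution, possibly corrected by a vanishing term, decreases. Every weak cluster point is a solution. Opial's lemma [7] then shows that there is only one cluster point.

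In a Banach space the squared distance is replaced by Alber's functional [8] or, more generally, by a Bregman distance

$$D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle .$$

The first two steps survive. For the third, it is customary to assume that $\nabla f$ is sequentially weakly continuous [9–11]. Denisov and Semenov [1] make this assumption, with $f=\frac12\|\cdot\|^2$, to prove weak convergence of an adaptive forward-reflected-backward algorithm. They also announce a modification with Bregman projections. Such modifications are studied in [12].

The assumption is severe. For $p\ne2$ the normalized duality mapping violates it in $L_p$ and even in $\ell_p$ [7, 13]. Anchored methods converge strongly without it [14], but they give up the decrease of the distance to solutions. One may hope that a better proof, a better algorithm or a better function $f$ would carry the original plan over to Lebesgue and Sobolev spaces.

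In this paper we determine the separable spaces in which this is possible. We allow every *admissible* function $f$ (Section 2) and every deterministic *$f$-Fejér* algorithm (Section 3).

- For a fixed $f$, the existence of a weakly convergent $f$-Fejér algorithm is equivalent to Opial's lemma for $D_f$ (Theorem 1).
- The main result is Theorem 2. If such an algorithm exists for one admissible $f$, then $E$ has an admissible function with sequentially weakly continuous gradient. The converse also holds.
- No such algorithm exists, for any admissible $f$, if $E$ contains a non-Hilbertian Banach function space on a Euclidean domain. This covers $L_p$ and $W^{k,p}$ for $p\ne2$ (Theorem 3).

The proofs draw on several earlier ideas. Slowly turning constraints appear in Hilbert space examples of weak but not strong convergence [15, 16], and we combine them with a resisting oracle [17]. Iterated limits along sequences come from Krivine and Maurey [18]. The closest geometric results concern norms with Kalton's properties (M) and (L) [19–21]. Identity (a) of Lemma 7 is a non-homogeneous form of (L), and Theorem 3 is modelled on Kalton's theorem on lattices with property (M) [19]. The decomposition used in Theorem 2 is related to the blocking arguments of [20, 22]. The main step here is to extract, from a function with no homogeneity, an additive function that is still uniformly convex and uniformly smooth.

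## 2. Preliminaries

Throughout, $E$ is a real, separable, reflexive, infinite-dimensional Banach space. The norms of $E$ and $E^*$ are both written $\|\cdot\|$, and $\rightharpoonup$ denotes weak convergence. We write $a\asymp b$ if $a/b$ lies between two positive constants.

For a convex function $f$ put

$$\Delta f(x,d)=f(x+d)+f(x-d)-2f(x).$$

The ratio $\Delta f(x,\eta d)/\eta$ is nonnegative and nondecreasing in $\eta>0$. A convex function $f:E\to\mathbb R$ is called **admissible** if:

- **(B1)** $f$ is bounded on bounded sets, and $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$;
- **(B2)** $\inf\{\Delta f(x,d):\|x\|\le R,\ \|d\|\ge\varepsilon\}>0$ for all $R,\varepsilon>0$;
- **(B3)** $\sup\{\Delta f(x,\eta d):\|x\|\le R,\ \|d\|\le1\}=o(\eta)$ as $\eta\downarrow0$, for all $R>0$.

For example, $\|\cdot\|^p$ with $p>1$ is admissible if the norm is uniformly convex and uniformly smooth. A space with an admissible function is superreflexive [23].

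**Lemma 1** ([24, Section 3.6]). If $f$ is admissible, then so is its conjugate $g=f^*$. The Fréchet gradients $\nabla f$ and $\nabla g$ exist, are mutually inverse, and are bounded and uniformly continuous on bounded sets. For bounded sequences,

$$\|x_n-y_n\|\to0\iff\|\nabla f(x_n)-\nabla f(y_n)\|\to0\iff D_f(x_n,y_n)\to0 .$$

We keep the notation $g=f^*$. Since

$$D_f(y,x)=f(y)+g(\nabla f(x))-\langle\nabla f(x),y\rangle, \tag{2}$$

the sets $\{x:D_f(y,x)\le R\}$ are bounded.

The next lemma is standard. Its second part is Mazur's argument for selecting basic sequences.

**Lemma 2** ([25, vol. I, Section 1.a]). Let $v_n\rightharpoonup0$. Then $\operatorname{dist}(v_n,W)\to0$ for every closed subspace $W$ of finite codimension. If $\inf\|v_n\|>0$ and $V$ is a finite-dimensional subspace, then for large $n$ we have $\|p\|\le2\|p+av_n\|$ for all $p\in V$, $a\in\mathbb R$.

A *Banach function space* will mean a Köthe function space on a non-empty open set $\Omega\subseteq\mathbb R^d$ with Lebesgue measure. The next lemma collects the description of the dual, Maurey's inequality and Kwapień's theorem.

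**Lemma 3** ([25, vol. II, Chapter 1], [26]). Let $X$ be a superreflexive Banach function space. Every element of $X^*$ is given by integration against a function, and for all finite families

$$\operatorname*{Average}_{\pm}\Big\|\sum\pm x_i\Big\|\asymp\Big\|\Big(\sum x_i^2\Big)^{1/2}\Big\|.$$

If these quantities are also $\asymp(\sum\|x_i\|^2)^{1/2}$, then $X$ is isomorphic to a Hilbert space.

## 3. Algorithms

Let $S$ denote the solution set of (1). Fix $L>0$ and an admissible $f$. Let $\mathcal P_L$ be the class of problems (1) in which:

- $C=E$ and $A=\nabla\Phi$ for a convex function $\Phi$;
- $A$ is Lipschitz continuous with constant $L$;
- $S=\operatorname{argmin}\Phi$ is non-empty.

An **algorithm** is a deterministic rule that receives a starting point $x_0\in E$, asks questions about the problem, and produces each output after finitely many questions. A question is a pair $(y,\lambda)\in E\times(0,\infty)$. The answer consists of $\Phi(y)$, $Ay$ and the resolvent

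$$R_\lambda y=(\nabla f+\lambda A)^{-1}\nabla f(y).$$

Questions and outputs may be arbitrary functions of $x_0$ and of the earlier answers. Thus adaptive steps, line searches and unlimited memory are allowed.

An algorithm is **$f$-Fejér** if, for every problem in $\mathcal P_L$ and every $x_0$, it outputs points $x_1,x_2,\dots$ and numbers $r_0,r_1,\dots\ge0$ such that $r_n\to0$ and

$$D_f(z,x_{n+1})+r_{n+1}\le D_f(z,x_n)+r_n\qquad\forall z\in S,\ n\ge0. \tag{3}$$

It is **weakly convergent** if, for all these problems and starting points, $(x_n)$ converges weakly to a point of $S$.

We give two examples. The first is the Bregman forward-reflected-backward algorithm. It applies to the general problem (1) and requires

$$D_f(y,x)\ge\frac1{2\mu}\|y-x\|^2\qquad\forall x,y\in E. \tag{4}$$

**Algorithm 1.** Choose $x_{-1}=x_0\in E$ and $\lambda\in(0,\frac1{2\mu L})$. For $n\ge0$ calculate

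$$x_{n+1}=\operatorname*{argmin}_{x\in C}\big\{\lambda\langle2Ax_n-Ax_{n-1},x\rangle+D_f(x,x_n)\big\}.$$

The second is the Bregman proximal point method, which we need only on $\mathcal P_L$.

**Algorithm 2.** Choose $x_0\in E$. For $n\ge0$ calculate $x_{n+1}=R_1x_n$.

**Lemma 4** (cf. [1, 9, 12]). Let $A$ be monotone and $L$-Lipschitz, and let $S\ne\varnothing$. For both algorithms, $(x_n)$ is bounded, its weak cluster points lie in $S$, and $D_f(z,x_n)$ converges for every $z\in S$. Algorithm 2 is $f$-Fejér. Algorithm 1 becomes $f$-Fejér if it outputs suitable points $\tilde x_n$ with $\|\tilde x_n-x_n\|\to0$.

**Proof.** For Algorithm 2, monotonicity gives $D_f(z,x_{n+1})\le D_f(z,x_n)-D_f(x_{n+1},x_n)$. Hence $(x_n)$ is bounded and $Ax_{n+1}=\nabla f(x_n)-\nabla f(x_{n+1})\to0$. Cluster points are solutions by Minty's lemma.

For Algorithm 1 put $d_n=D_f(x_n,x_{n-1})$ and

$$a_n(y)=D_f(y,x_n)+\lambda\langle Ax_n-Ax_{n-1},y-x_n\rangle+\lambda\mu Ld_n .$$

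By (4), for all $y\in E$,

$$|\langle Ax_n-Ax_{n-1},y-x_n\rangle|\le\mu L\,(d_n+D_f(y,x_n)).$$

So $a_n(y)\ge\frac12D_f(y,x_n)$. For $z\in S$, the optimality of $x_{n+1}$ gives

$$D_f(z,x_{n+1})\le D_f(z,x_n)-d_{n+1}+\lambda\langle2Ax_n-Ax_{n-1},z-x_{n+1}\rangle .$$

Add $\lambda\langle Ax_{n+1},x_{n+1}-z\rangle\ge0$ to the right side and use the preceding bound with $y=x_{n+1}$. This yields

$$a_{n+1}(z)\le a_n(z)-(1-2\lambda\mu L)d_{n+1}.$$

Hence $(x_n)$ is bounded, $d_n\to0$, and $D_f(z,x_n)$ converges. The optimality condition and monotonicity now give $\liminf\langle Ay,y-x_n\rangle\ge0$ for $y\in C$, so cluster points are solutions.

Finally, $a_n-f$ is affine. Therefore $a_n(y)=D_f(y,\tilde x_n)+r_n$, where

$$\tilde x_n=\nabla g\big(\nabla f(x_n)-\lambda(Ax_n-Ax_{n-1})\big),\qquad 0\le r_n=\min a_n\le\lambda\mu Ld_n .$$

Here $\tilde x_0=x_0$ and $\|\tilde x_n-x_n\|\to0$. ■

## 4. A necessary condition

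Consider the following property of $g=f^*$.

**(T)** Let $u\in E^*$, and let $(v_n^0)$, $(v_n^1)$ be weakly null sequences such that $g(u+v_n^0)$ and $g(u+v_n^1)$ have the same limit. If $\nabla g(u+v_n^i)\rightharpoonup z^i$ for $i=0,1$, then $z^0=z^1$.

To show that (T) is necessary, we use smooth functions that reveal only finitely many constraints at each infeasible point.

**Lemma 5.** Let $\Lambda=(\ell_i)$ be a countable family of continuous affine functions on $E$ with $\sum\|\nabla\ell_i\|^2\le L$ and $\sum\ell_i(0)^2<\infty$. Suppose that $S_\Lambda=\{y:\ell_i(y)\le0\ \forall i\}$ is non-empty. Then

$$\Phi_\Lambda(y)=\frac12\min_{\varrho\ge0}\Big\{\varrho^2+\sum_i(\ell_i(y)-\varrho)_+^2\Big\}$$

defines a problem in $\mathcal P_L$ with solution set $S_\Lambda$.

If $y\notin S_\Lambda$, the minimizer $\varrho(y)$ is positive, and only finitely many $\ell_i(y)$ exceed it. The values $\varrho(y)$, $\Phi_\Lambda(y)$ and $\nabla\Phi_\Lambda(y)$ do not change when members with $\ell(y)\le\varrho(y)$ are removed or added.

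**Proof.** The function $\Phi_\Lambda(y)$ is half the squared distance in $\mathbb R\times\ell_2$ from $(0,(\ell_i(y)))$ to the closed convex cone $\{(\varrho,\xi):\varrho\ge0,\ \xi_i\le\varrho\}$. So it is convex, has an $L$-Lipschitz gradient, and vanishes exactly on $S_\Lambda$. For $y\notin S_\Lambda$, the minimizer is the unique positive root of $\varrho=\sum(\ell_i(y)-\varrho)_+$, and $\nabla\Phi_\Lambda(y)=\sum(\ell_i(y)-\varrho)_+\nabla\ell_i$. The remaining assertions follow. ■

**Lemma 6.** If there is a weakly convergent $f$-Fejér algorithm, then (T) holds.

**Proof.** Suppose that $u,v_n^i,z^i$ violate (T), and let $e$ be the common limit of $g(u+v_n^i)$. We construct a problem on which the algorithm diverges.

*Step 1: choice of functionals.* We have $D_g(u+v_n^i,u)\to e-g(u)$. If this limit were zero, then $v_n^i\to0$ and $z^0=z^1$. So $e>g(u)$. After discarding finitely many terms, $\inf\|v_n^i\|>0$.

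Choose $b,q\in E^*$ and $\bar y\in E$ with

$$\|b\|=1,\quad\langle b,z^0\rangle=\langle b,z^1\rangle=0,\quad\langle b,\bar y\rangle=1,\quad\langle q,z^1-z^0\rangle=1 .$$

By Lemmas 1 and 2 we may assume that all $v_n^i$ vanish at $z^0$, $z^1$ and $\bar y$. By convexity, $\langle v_n^i,\nabla g(u+v_n^i)\rangle\ge g(u+v_n^i)-g(u)>0$ for large $n$.

Fix a small $\varepsilon\in(0,\frac12)$. In this proof, $K$ denotes constants independent of $\varepsilon$ and of the index $j$ below. For $j=1,2,\dots$ let $i=j\bmod2$, and let $w_j$ be a sufficiently distant term of $(v_n^i)$. With

$$V_j=\operatorname{span}\{b,w_1,\dots,w_{j-1}\},\qquad\hat x_j=\nabla g(u+w_j),$$

we can arrange that

$$|g(u+w_j)-e|\le\varepsilon,\qquad\langle w_j,\hat x_j\rangle>0,\qquad|\langle q,\hat x_j-z^i\rangle|\le\varepsilon, \tag{5}$$

$$|\langle p,\hat x_j\rangle|\le\varepsilon\|p\|,\qquad\|p\|\le2\|p+aw_j\|\qquad\forall p\in V_j,\ a\in\mathbb R. \tag{6}$$

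In particular $b,w_1,w_2,\dots$ are linearly independent. We start the algorithm at $x_0=\hat x_1$ and write $u_n=\nabla f(x_n)$.

*Step 2: a hyperplane that is never queried.* Let $\mathcal D$ be the rational span of the affine functions $1,b,w_1,w_2,\dots$. Consider all runs in which each question is answered as for some finite family from $\mathcal D$, where the family may change from question to question. The set $\mathcal Q$ of points queried in such runs is countable.

The function $\beta\mapsto\langle b,\nabla g(u_0+\beta b)\rangle$ is continuous and strictly increasing. Hence we can choose $|\beta|<\varepsilon$ so that $x^\circ=\nabla g(u_0+\beta b)$ and $\theta=\langle b,x^\circ\rangle$ satisfy

$$|\theta|\le2\varepsilon,\qquad\langle w_1,x^\circ\rangle>0,\qquad\theta\ne\langle b,y\rangle\quad\forall y\in\mathcal Q .$$

Let $S_0=\{y:\langle b,y\rangle=\theta\}$. Rational upper and lower approximations of $\theta$, with small rational weights, give a family $\Lambda_0$ from $\mathcal D$ as in Lemma 5, with $S_{\Lambda_0}=S_0$ and $\sum\|\nabla\ell_i\|^2<L$.

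Let $\Lambda\supseteq\Lambda_0$ be any family from $\mathcal D$ as in Lemma 5. If $y\notin S_\Lambda$, then $R_\lambda y\notin S_\Lambda$, since otherwise $R_\lambda y=y$. By Lemma 5 at these two points, the answer to $(y,\lambda)$ is the same as for a finite subfamily. By induction, every point queried on $\Phi_\Lambda$ belongs to $\mathcal Q$ and is not a solution.

We may therefore make a *cut at time $n$*. Given a linear $\ell\in\mathcal D$, append $\gamma\ell$ to the current family, with a small rational $\gamma>0$. By Lemma 5 we can choose $\gamma$ so that all answers and outputs up to $(x_n,r_n)$ are unchanged and $\sum\|\nabla\ell_i\|^2$ stays below $L$. If infinitely many cuts are made at increasing times, the union of the families also reproduces all these outputs.

*Step 3: the cost of a cut.* Put $o=\theta\bar y$. All our cuts will vanish at $o$. So each current solution set $S$ is a cone with vertex $o$, defined by finitely many inequalities. The distance to such a set is weakly continuous, and therefore $\operatorname{dist}(x_n,S)\to0$ on each current problem.

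Let $\mathcal E(w)=g(w)-\langle w,o\rangle$. Apply (2) and (3) at $o$ and along the rays of $S$. For $n'\ge n$ we obtain

$$\mathcal E(u_{n'})+r_{n'}\le\mathcal E(u_n)+r_n,\qquad\langle u_{n'}-u_n,y-o\rangle\ge0\quad\forall y\in S. \tag{7}$$

On the problem $\Lambda_0$, (7) gives $u_n\in u_0+\mathbb Rb$. Since $\langle b,x_n\rangle\to\theta$, we get $u_n\to u_0+\beta b$. Fix $n_0$ such that $\|u_{n_0}-u_0\|$, $\|x_{n_0}-x^\circ\|$ and $r_{n_0}$ are less than $\varepsilon$. Then $|\mathcal E(u_{n_0})-e|\le K\varepsilon$.

All cuts will be made at times $\ge n_0$. By (7), on every later problem $\mathcal E(u_n)\le e+K\varepsilon$ for $n\ge n_0$. So these $u_n$ and $x_n$ stay in fixed bounded sets.

Suppose that a cut at time $n$ gives a new solution set $S$ with $\operatorname{dist}(x_n,S)<\delta\le1$, and that $r_n\le\delta$. Take $y\in S$ with $\|y-x_n\|<\delta$. On the new problem, $D_f(y,x_{n'})\le D_f(y,x_n)+\delta$ for $n'\ge n$. By Lemma 1, $\|u_{n'}-u_n\|\le\omega(\delta)$, where $\omega$ is a fixed bounded function with $\omega(\delta)\to0$ as $\delta\to0$. Convexity and (7) give

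$$\mathcal E(u_{n'})-\mathcal E(u_n)\ge\langle u_{n'}-u_n,x_n-o\rangle\ge\langle u_{n'}-u_n,x_n-y\rangle\ge-\delta\,\omega(\delta). \tag{8}$$

*Step 4: turning the solution set.* Put

$$S_j=\{y\in S_0:\langle w_k,y\rangle=0\ (k<j),\ \langle w_j,y\rangle\ge0\}.$$

One cut at time $n_0$ produces $S_1$. Since $x^\circ\in S_1$, (8) applies with $\delta=\varepsilon$.

To pass from $S_j$ to $S_{j+1}$, choose angles $-\frac\pi2=\alpha_0<\dots<\alpha_N=\frac\pi2$, $N\ge2$, with gaps at most $4/N$ and with $\tan\alpha_k$ rational for $0<k<N$. Impose successively the constraints

$$\langle w_j,y\rangle\sin\alpha_k-\langle w_{j+1},y\rangle\cos\alpha_k\le0,\qquad k=1,\dots,N .$$

After the $k$-th cut, the pair $(\langle w_j,y\rangle,\langle w_{j+1},y\rangle)$ is confined to the sector of angles $[\alpha_k,\frac\pi2]$. The last set is $S_{j+1}$.

Before each cut, wait until $r_n$ and the distance from $x_n$ to the current solution set are below $1/N$. The functionals are linearly independent and the iterates are bounded. Hence the distance from $x_n$ to the next set is below $K_j/N$, where $K_j\ge1$ does not depend on $N$. By (8), the $N$ cuts lower $\mathcal E$ by at most $K_j\omega(K_j/N)$. We choose $N$ to make this less than $2^{-j}\varepsilon$. Then, on all the problems constructed,

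$$|\mathcal E(u_n)-e|\le K\varepsilon\qquad(n\ge n_0). \tag{9}$$

*Step 5: location of the iterates.* Consider the problem with solution set $S_j$. By (7), $u_n-u_0\in V_j+\mathbb Rw_j$. So $(u_n)$ has a norm cluster point $\bar u=u+aw_j+p$ with $p\in V_j$, and $\bar x=\nabla g(\bar u)\in S_j$. By (6), $\|p\|\le K$. Put $\hat u=u+w_j$. From (5), (6), (9) and $|\theta|\le2\varepsilon$, the quantities

$$|g(\bar u)-g(\hat u)|,\qquad|\langle p,\hat x_j\rangle|,\qquad|\langle p,\bar x\rangle|=|\langle p,o\rangle|$$

are at most $K\varepsilon$. If $a\le1$, then

$$D_g(\hat u,\bar u)=g(\hat u)-g(\bar u)-(1-a)\langle w_j,\bar x\rangle+\langle p,\bar x\rangle\le K\varepsilon .$$

If $a\ge1$, then

$$D_g(\bar u,\hat u)=g(\bar u)-g(\hat u)-(a-1)\langle w_j,\hat x_j\rangle-\langle p,\hat x_j\rangle\le K\varepsilon .$$

In both cases $\|\bar x-\hat x_j\|\to0$ as $\varepsilon\to0$, uniformly in $j$. For sufficiently small $\varepsilon$ there is therefore a time $n_j>n_{j-1}$ with

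$$|\langle q,x_{n_j}-z^{j\bmod2}\rangle|\le\tfrac13 .$$

We begin the passage to $S_{j+1}$ only after this time.

The union of all the families defines a problem in $\mathcal P_L$, since $o$ is a solution. On it the algorithm produces all the points $x_{n_j}$. Hence $\langle q,x_n\rangle$ diverges, a contradiction. ■

## 5. Main inequalities

In this section we assume (T). After translating $f$ and adding a constant, we may also assume that $g(0)=0$ and $\nabla g(0)=0$.

Let $\operatorname{Lim}$ be the limit along a fixed free ultrafilter on $\mathbb N$. Let $\mathcal N$ be the vector space of weakly null sequences in $E^*$. For $\sigma=(v_n)\in\mathcal N$ and a function $\varphi$ bounded on bounded sets, write

$$\varphi(u+\sigma)=\operatorname{Lim}\varphi(u+v_n),\qquad\|\sigma\|=\operatorname{Lim}\|v_n\| .$$

We first show that $g$ sees a weakly null sequence through a single number.

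**Lemma 7.** There is a function $F:E^*\times[0,\infty)\to[0,\infty)$, uniformly continuous on bounded sets and strictly increasing in $t$, such that $F(u,0)=g(u)$, $F(0,t)=t$, and:

(a) $F(u+\sigma,t)=F(u,F(\sigma,t))$ for all $u\in E^*$, $\sigma\in\mathcal N$, $t\ge0$;

(b) the functions $F(\cdot,t)$ are admissible and Lipschitz on bounded sets, uniformly for bounded $t$;

(c) for bounded $u$ and for $t$ in a compact interval $I\subset(0,\infty)$, we have $\partial_tF(u,t)\asymp1$, and $\partial_tF(u,t)\to1$ as $u\to0$, uniformly on $I$.

**Proof.** By uniform continuity of $\nabla g$, the function $u\mapsto g(u+\sigma)$ is of class $C^1$. Its gradient is the weak limit $\operatorname{Lim}\nabla g(u+v_n)$. Passing to subsequences, we see from (T) that two such functions with equal values at a point have equal gradients there.

Fix $\zeta=(\zeta_n)\in\mathcal N$ with $\|\zeta_n\|=1$, and put $G(u,a)=g(u+a\zeta)$. This function is $C^1$, with derivatives uniformly continuous on bounded sets. For $a>0$,

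$$\partial_aG(u,a)=\operatorname{Lim}\langle\zeta_n,\nabla g(u+a\zeta_n)-\nabla g(u)\rangle\ge\frac1a\operatorname{Lim}D_g(u+a\zeta_n,u).$$

By Lemma 1 this is bounded away from zero when $u$ is bounded and $a$ lies in a compact subset of $(0,\infty)$. Thus $G(u,\cdot)$ increases strictly from $g(u)$ to $\infty$.

Let $a(t)$ be the inverse of $G(0,\cdot)$, and set $F(u,t)=G(u,a(t))$. Property (b) is inherited from $g$. Property (c) follows from $\partial_tF(u,t)=\partial_aG(u,a(t))/\partial_aG(0,a(t))$.

To prove (a), let $\|\sigma\|>0$. Then $g(u+\sigma)>g(u)$, so the equation $G(u,\alpha(u))=g(u+\sigma)$ defines a positive function $\alpha$. It is $C^1$ by the implicit function theorem. Differentiate the equation and use the equality of gradients noted above. We get $\partial_aG\cdot\nabla\alpha=0$, so $\alpha$ is constant. Evaluating at $u=0$ gives

$$g(u+\sigma)=F(u,g(\sigma)).$$

This identity is trivial when $\|\sigma\|=0$, so (a) holds for $t=0$.

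For general $t$, choose $k_n\ge n$ so that $v_n'=v_n+a(t)\zeta_{k_n}$ satisfies

$$g(u+v_n')-F(u+v_n,t)\to0,\qquad g(v_n')-F(v_n,t)\to0,$$

and apply the case $t=0$ to $(v_n')$. ■

Put $T_\sigma(t)=F(\sigma,t)$ and $s_\sigma(t)=T_\sigma(t)-t$. Since $\sigma$ is weakly null, $s_\sigma(t)=\operatorname{Lim}D_{F(\cdot,t)}(v_n,0)$. So $s_\sigma$ is nonnegative, and it is positive if $\|\sigma\|>0$.

For $\sigma_i=(v_n^i)\in\mathcal N$, the *product* $\pi=\sigma_1*\dots*\sigma_k$ is the family $v_{n_1}^1+\dots+v_{n_k}^k$. Functions, including the norm, are evaluated on it by the iterated limit $\operatorname{Lim}_{n_1}\cdots\operatorname{Lim}_{n_k}$. Products of equal length are added and multiplied by scalars factor by factor. By Lemma 7(a),

$$T_\pi(t):=F(\pi,t)=T_{\sigma_1}\circ\dots\circ T_{\sigma_k}(t). \tag{10}$$

An iterated limit is a limit along an ultrafilter on $\mathbb N^k$. So the estimates in Lemma 7(b, c) hold for products, **with constants independent of $k$**. Moreover $g(\pi)\le T_\pi(t)$, so an upper bound for $T_\pi(t)$ gives an upper bound for $\|\pi\|$.

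Define

$$\bar F(v)=\int_1^2F(v,t)\,dt,\qquad m(v)=D_{\bar F}(v,0).$$

The function $m$ is admissible, $m\ge m(0)=0$, and $m(\sigma)=\int_1^2s_\sigma(t)\,dt$.

**Lemma 8.** For every $R>0$ and every compact interval $I\subset(0,\infty)$ there is $K$ such that

$$K^{-1}m(\sigma)\le s_\sigma(t)\le Km(\sigma)\qquad(\sigma\in\mathcal N,\ \|\sigma\|\le R,\ t\in I). \tag{11}$$

**Proof.** We may assume that $[1,2]\subseteq I$ and $\|\sigma\|>0$. Write $T=T_\sigma$ and $s=s_\sigma$. It suffices to show that $s(t)\asymp s(t')$ for $t\le t'$ in $I$.

Since $s$ is continuous and positive, there is $j\ge0$ such that $t''=T^j(t)$ satisfies $t''\le t'<T(t'')$. As $T^j(t)\le\max I$, the product of $j$ copies of $\sigma$ has norm bounded independently of $j$ and $\sigma$. By (10) and Lemma 7(c),

$$s(t'')=T^j(T(t))-T^j(t)\asymp T(t)-t=s(t).$$

Also $T(t')-T(t'')\asymp t'-t''$, and hence

$$s(t')=\big(T(t')-T(t'')\big)+\big(T(t'')-t'\big)\asymp s(t'').\qquad\blacksquare$$

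The next lemma says that, on weakly null sequences, $m$ is uniformly convex and uniformly smooth at all small scales at once.

**Lemma 9.** For all $R,\varepsilon>0$ there are $K\ge1$ and $\eta\in(0,1]$ such that, for $\sigma,\tau\in\mathcal N$ of norm at most $R$,

$$m(\pm2\sigma)\le Km(\sigma), \tag{12}$$

$$m(\tau)\le K\Delta m(\sigma,\tau)+\varepsilon m(\sigma), \tag{13}$$

$$\Delta m(\sigma,\eta\tau)\le\varepsilon\eta\,\big(m(\sigma)+m(\tau)\big). \tag{14}$$

**Proof.** Let $K_1$ be the constant in (11) for $R=1$ and $I=[\frac12,3]$, and put $a_0=1/(2K_1)$. Suppose that $\|\sigma_i\|\le1$ and $\sum m(\sigma_i)\le a_0$. Applying (11) to each factor in (10), we find that the product $\pi$ of the $\sigma_i$ satisfies

$$K_1^{-1}\sum m(\sigma_i)\le T_\pi(t)-t\le\tfrac12\qquad\big(t\in[\tfrac12,\tfrac52]\big).$$

The upper bound controls $\|\pi\|$ from above. The lower bound and the Lipschitz property of $F$ control it from below. Thus

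$$K_2^{-1}\sum m(\sigma_i)\le\|\pi\|\le K_2 . \tag{15}$$

*Proof of (12).* Only the case $\|\sigma\|\le1$, $0<m(\sigma)\le a_0$ needs an argument. Otherwise either $\|\sigma\|=0$, or $m(\sigma)$ is bounded below.

Let $\pi$ be the product of $k=\lfloor a_0/m(\sigma)\rfloor$ copies of $\sigma$. By (15), $\|{\pm2\pi}\|\le2K_2$, so $T_{\pm2\sigma}^k(1)$ is bounded by a constant. By (11), $k\,m(\pm2\sigma)$ is bounded too. Since $k\ge a_0/(2m(\sigma))$, this proves (12).

*Amplification of second differences.* Let $\nu=m(\sigma)+m(\tau)$. The case $\nu=0$ is trivial. We first let $\nu>0$ be small, so that $\|\sigma\|$ and $\|\tau\|$ are small. Below, $o(\cdot)$ refers to $\nu\to0$ and is uniform in $t$ and in $\eta\in(0,1]$.

By convexity and (12), the values of $m$ at $\sigma$, $\pm\tau$ and $\sigma\pm\eta\tau$ are at most $K_3\nu$. Put $k=\lfloor a_0/(2K_3\nu)\rfloor$, so that $k\nu\asymp1$. Form two products with $2k$ factors,

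$$\pi=\sigma*\sigma*\dots*\sigma*\sigma,\qquad\pi'=\tau*(-\tau)*\dots*\tau*(-\tau).$$

Both satisfy (15). Let

$$V=T_\sigma^2,\qquad U_\pm=T_{\sigma\pm\eta\tau}\circ T_{\sigma\mp\eta\tau},\qquad\kappa=s_{\sigma+\eta\tau}+s_{\sigma-\eta\tau}-2s_\sigma\ge0 .$$

Then $\int_1^2\kappa=\Delta m(\sigma,\eta\tau)$. By (10),

$$\Theta(t):=U_+^k(t)+U_-^k(t)-2V^k(t)=F(\pi+\eta\pi',t)+F(\pi-\eta\pi',t)-2F(\pi,t).$$

On $[\frac12,3]$, the functions $s_\sigma$ and $s_{\sigma\pm\eta\tau}$ are $O(\nu)$ by (11), and their Lipschitz constants are $o(1)$ by Lemma 7(c). Hence $U_\pm-V=\kappa+o(\nu)$ on $[\frac12,\frac52]$. For $U=U_\pm$ and $t\in[\frac12,2]$ write

$$U^k(t)-V^k(t)=\sum_{i=0}^{k-1}\Big[U^{k-1-i}\big(U(V^i(t))\big)-U^{k-1-i}\big(V(V^i(t))\big)\Big].$$

Here $t\le V^i(t)\le t+\frac12$. By (15) and Lemma 7(c), the increasing maps $U^i$ and $V^i$, $i\le k$, are uniformly bi-Lipschitz on $[\frac12,3]$. Therefore

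$$K_4^{-1}\sum_{i<k}\kappa(V^i(t))-o(1)\le\Theta(t)\le K_4\sum_{i<k}\kappa(V^i(t))+o(1). \tag{16}$$

*Proof of (13).* We may assume that $m(\tau)>\varepsilon m(\sigma)$, so $m(\tau)\ge\varepsilon\nu/(1+\varepsilon)$. Take $\eta=1$. By (15), $\|\pi'\|$ is bounded below in terms of $\varepsilon$. By (B2) for $F$, we get $\Theta(t)\ge\delta(\varepsilon)>0$.

Integrate the right inequality in (16) over $[1,\frac32]$. Each $V^i$ maps this interval into $[1,2]$, so a change of variables gives

$$\delta(\varepsilon)\le K_5\,k\,\Delta m(\sigma,\tau)+o(1).$$

Since $k\nu\asymp1$, this proves (13) for $\nu$ below some $\nu_0>0$. For $\nu\ge\nu_0$ the norm $\|\tau\|$ is bounded below, and (13) follows from (B2) for $m$.

*Proof of (14).* By (B3) for $F$, we have $\Theta(t)\le\eta\,\omega_1(\eta)$, where $\omega_1(\eta)\to0$ as $\eta\to0$. Integrate the left inequality in (16) over $[\frac12,2]$. The image of this interval under each $V^i$ contains $[1,2]$, so

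$$k\,\Delta m(\sigma,\eta\tau)\le K_6\,\eta\,\omega_1(\eta)+o(1).$$

Choose first $\eta$ and then $\nu_1>0$ so that (14) holds for $\nu\le\nu_1$. It then holds for these $\nu$ with every smaller $\eta$. By (B3) for $m$, a sufficiently small $\eta$ also works for $\nu>\nu_1$. ■

## 6. Convergence

We first settle the question for a fixed function $f$.

**Theorem 1.** Let $f$ be an admissible function on a separable reflexive space $E$, and let $L>0$. The following are equivalent:

(a) there is a weakly convergent $f$-Fejér algorithm for $\mathcal P_L$;

(b) $f^*$ has property (T);

(c) a bounded sequence $(x_n)$ converges weakly whenever $D_f(z,x_n)$ converges for each of its weak cluster points $z$.

If these conditions and (4) hold, then Algorithm 1 converges weakly to a solution of every solvable problem (1) with a monotone $L$-Lipschitz operator.

**Proof.** Lemma 6 gives (a)⇒(b). Lemma 4 gives (c)⇒(a) and the last assertion.

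Assume (b), normalize $g$ as in Section 5, and let $z,z'$ be weak cluster points of a sequence as in (c). Along a subsequence, $x_n\rightharpoonup z$ and $\nabla f(x_n)=u+v_n$ with $\sigma=(v_n)\in\mathcal N$. Put $t=g(\sigma)$. By Lemma 7, $g(\cdot+\sigma)=F(\cdot,t)$, so $z=\nabla_uF(u,t)$. In the same way $z'=\nabla_uF(u',t')$. By symmetry we may assume that $t\le t'$.

Compute $\lim D_f(z,x_n)$ by (2) along both subsequences. This gives the equality in

$$F(u',t')=F(u,t)+\langle u'-u,z\rangle\le F(u',t)\le F(u',t').$$

Strict convexity gives $u=u'$, and strict monotonicity gives $t=t'$. Hence $z=z'$. ■

We now state the main result.

**Theorem 2.** For a separable reflexive Banach space $E$ and $L>0$, the following are equivalent:

(i) for some admissible $f$, there is a weakly convergent $f$-Fejér algorithm for $\mathcal P_L$;

(ii) there is an admissible function $\tilde f$ on $E$ whose gradient is sequentially weakly continuous.

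In this case one can take $\tilde f=\sum_{j\ge0}\varphi_j$, where each $\varphi_j\ge0$ is a convex function of finitely many continuous linear functionals.

**Proof.** Assume (ii). If $D_{\tilde f}(z,x_n)$ and $D_{\tilde f}(z',x_n)$ converge, then so does $\langle\nabla\tilde f(x_n),z-z'\rangle$. For weak cluster points $z,z'$ this gives $\langle\nabla\tilde f(z)-\nabla\tilde f(z'),z-z'\rangle=0$, so $z=z'$. Theorem 1 yields (i).

Assume (i). Then (T) holds and Section 5 applies. We construct the conjugate of $\tilde f$ by splitting the elements of $E^*$ into finite-dimensional pieces and summing $m$ over the pieces.

*Step 1: choice of subspaces.* Fix a dense sequence $(e_n)$ in $E$. A bounded sequence $(v_n)$ in $E^*$ is weakly null if each $v_n$ vanishes at $e_1,\dots,e_n$. Arguing by contradiction, we see that each relation of Section 5 for elements of $\mathcal N$ holds, up to any prescribed error, for the vectors of a given ball that lie in a suitable closed subspace of finite codimension. By uniform continuity, the subspace can be chosen for all $(u,t)$ in a given compact set at once.

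Choose $R_0\ge1$, $t_0\ge2$ and $\rho>0$ such that

$$g(v)\le3\Rightarrow\|v\|\le R_0,\qquad\|v\|\le2R_0\Rightarrow F(v,1)\le t_0,\qquad\|v\|\le\rho\Rightarrow F(v,1)\le2 .$$

Let $K_0$ be the constant in (11) for $R_0$ and $[1,t_0]$. Let $K^{(l)}$ and $\eta_l$ be the constants of Lemma 9 for $R=l$ and $\varepsilon=1/l$. Put $\varepsilon_j=2^{-j-1}$.

We choose closed subspaces $W_1\supseteq W_2\supseteq\cdots$ of finite codimension in $E^*$, with $W_j$ vanishing at $e_1,\dots,e_j$, and finite-dimensional subspaces $Y_j\subseteq W_j$. They are to have the following properties.

**(W1)** For $v\in W_j$ with $\|v\|\le R_0$ and for $t\in[1,t_0]$,

$$K_0^{-1}m(v)-\varepsilon_j\le F(v,t)-t\le K_0m(v)+\varepsilon_j .$$

**(W2)** For $u\in Y_1+\dots+Y_{j-2}$ with $\|u\|\le j$, for $v\in W_j$ with $\|v\|\le1$, and for $t\in[1,2]$,

$$F(u+v,t)\le F(u,F(v,t))+\varepsilon_j .$$

**(W3)** For each $l\le j$, inequalities (12)–(14) with constants $K^{(l)}$, $\eta_l$ and $\varepsilon=1/l$ hold, up to the additive error $\varepsilon_j$, for all vectors of $W_j$ of norm at most $l$.

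**(W4)** For each $w\in B_j:=\{w\in W_j:F(w,1)\le3\}$ there are $y\in Y_j$ and $w'\in W_{j+1}$ with

$$\|w-y-w'\|\le\rho\varepsilon_j,\qquad F(w',1)+K_0^{-1}m(y)\le F(w,1)+2\varepsilon_j. \tag{17}$$

The order of choice is $W_1,W_2,Y_1,W_3,Y_2,\dots$. Properties (W1)–(W3) come from the observation at the start of this step.

To obtain (W4), fix $y\in B_j$ and let $w_n\rightharpoonup y$ in $B_j$. Put $\sigma=(w_n-y)$ and $t=F(\sigma,1)\in[1,t_0]$. Choose $w_n'\in W_{j+1}$ with $\|w_n-y-w_n'\|\to0$. By Lemma 7(a) and (W1),

$$\operatorname{Lim}F(w_n,1)=F(y,t)\ge\operatorname{Lim}F(w_n',1)+K_0^{-1}m(y)-\varepsilon_j .$$

The set $B_j$ is weakly compact and weakly metrizable. So (17) can be satisfied with this $y$ for all $w$ in a relative weak neighbourhood of $y$. Take a finite subcover, and let $Y_j$ be the span of the corresponding points $y$.

Finally, let $Y_0$ be a complement of $W_1$. For sequences $y=(y_j)_{j\ge0}$ with $y_j\in Y_j$, put

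$$H(y)=\sum_jm(y_j),\qquad Qy=\sum_jy_j .$$

*Step 2: properties of $H$.* A bound for $H(y)$ bounds all the norms $\|y_j\|$. We claim:

**(H1)** If $H(y)$ stays bounded, so do $H(\pm2y)$. If $H(y)\to0$, then $H(\pm2y)\to0$.

**(H2)** If $H(y),H(d)\le R$ and $H(d)\ge\varepsilon$, then $\Delta H(y,d)\ge\delta(R,\varepsilon)>0$.

**(H3)** If $H(y),H(d)\le R$, then $\Delta H(y,\eta d)=o(\eta)$, uniformly in $y$ and $d$.

For (H1), apply (12), as given by (W3), to the terms with $j\ge J$, where $J$ is large. For the first $J$ terms use the boundedness and continuity of $m$. In particular, the sequences with $H(y)<\infty$ form a vector space.

For (H2), take $l$ larger than all the norms involved, with $R/l\le\varepsilon/4$. Take $J\ge l$ with $\sum_{j\ge J}\varepsilon_j\le\varepsilon/4$. By (13),

$$\sum_{j\ge J}m(d_j)\le K^{(l)}\Delta H(y,d)+\varepsilon/2 .$$

So either $K^{(l)}\Delta H(y,d)\ge\varepsilon/4$, or $m(d_j)\ge\varepsilon/(4J)$ for some $j<J$. In the second case, apply (B2) for $m$ to that term.

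For (H3), fix $\varepsilon>0$. Take $l$ larger than all the norms involved, with $2R/l\le\varepsilon$. Take $J\ge l$ with $\sum_{j\ge J}\varepsilon_j\le\varepsilon\eta_l$. By (14),

$$\sum_{j\ge J}\Delta m(y_j,\eta d_j)\le2\varepsilon\eta$$

for $\eta=\eta_l$, and hence for all smaller $\eta$. The first $J$ terms are $o(\eta)$ by (B3).

*Step 3: $Q$ is bounded.* Choose $a\in(0,1)$ such that $K_0a\le\frac12$ and such that $m(v)\le a$ implies $\|v\|\le1$. Let $y$ have finite support and $H(y)\le a$.

Take indices $1\le j_1<\dots<j_k$ of the same parity. Put

$$p_i=y_{j_1}+\dots+y_{j_i},\qquad c_i=1+\sum_{i<l\le k}\big(K_0m(y_{j_l})+\varepsilon_{j_l}\big)\in[1,2].$$

By (W2) and (W1), $F(p_i,c_i)\le F(p_{i-1},c_{i-1})+\varepsilon_{j_i}$. Hence $g(p_k)\le F(p_k,1)\le c_0+\frac12\le3$, and $\|p_k\|\le R_0$. Adding the two parities and $y_0$, we get $\|Qy\|\le2R_0+1$.

By (H1), it follows that $H(y)\to0$ implies $Qy\to0$ for finitely supported $y$. Applied to segments of the series, this shows that $Qy$ converges whenever $H(y)<\infty$. The implication extends to all such $y$, and convexity gives

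$$\|Qy\|\le K_Q\,(1+H(y)). \tag{18}$$

We also need the stronger estimate

$$\|Qy\|\le\frac{K_Q+1}{l}\,H(y)+M_l\qquad\text{for every } l\in\mathbb N, \tag{19}$$

with $M_l$ independent of $y$. Choose $l'\ge l$ such that $m(v)\ge l\|v\|$ for $\|v\|>l'$. The terms with $\|y_j\|>l'$ contribute at most $H(y)/l$ to $\|Qy\|$. Let $y'$ consist of the other terms, and let $\eta=\eta_{l'}$. Inequality (14) with first argument $0$ gives $H(\eta y')\le\eta H(y)/l+M_l'$. Applying (18) to $\eta y'$ proves (19).

*Step 4: $Q$ is onto.* Let $w_1\in W_1$ with $\|w_1\|\le\rho$. Apply (W4) repeatedly to obtain $y_j\in Y_j$ and $w_{j+1}\in W_{j+1}$. This is possible because

$$F(w_{j+1},1)+K_0^{-1}\sum_{i\le j}m(y_i)\le2+2\sum_{i\ge1}\varepsilon_i=3 .$$

Put $y_0=0$. Then $H(y)\le3K_0$ and $Qy\in W_1$. Since $w_j\rightharpoonup0$, we have $\|w_1-Qy\|\le\rho/2$.

Repeat the construction for $2(w_1-Qy)$, and continue. We obtain

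$$w_1/2=\sum_{i\ge1}2^{-i}Qy^{(i)},\qquad H(y^{(i)})\le3K_0 .$$

The sequence $\hat y=\sum2^{-i}y^{(i)}$ has $H(\hat y)\le3K_0$ by convexity. The remainder of this series after $i$ terms is $2^{-i}$ times a sequence with the same bound, so $Q\hat y=w_1/2$ by (18). Using $Y_0$ and (H1), we conclude that each bounded subset of $E^*$ lies in the image of a set on which $H$ is bounded.

*Step 5: the new function.* Define the convex function

$$h(u)=\inf\{H(y):Qy=u\},\qquad u\in E^* .$$

Step 4 and (19) give (B1).

For (B2), let $u$ be bounded and $\|v\|=\varepsilon$. Represent $u+v$ and $u-v$ almost optimally, and write the representing sequences as $y+d$ and $y-d$. By (H1), $H(y)$ and $H(d)$ are bounded. Since $Qd=v$, Step 3 shows that $H(d)$ is bounded below. Up to an arbitrarily small error, $\Delta h(u,v)\ge\Delta H(y,d)$, and (H2) applies.

For (B3), represent a bounded $u$ almost optimally by $y$, and write $v=Qd$ with $H(d)$ bounded for $\|v\|\le1$. Up to an arbitrarily small error, $\Delta h(u,\eta v)\le\Delta H(y,\eta d)$, and (H3) applies.

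Thus $h$ is admissible, and by Lemma 1 so is $\tilde f=h^*$. From the definition of $h$,

$$\tilde f(x)=\sum_j\varphi_j(x),\qquad\varphi_j(x)=\max_{v\in Y_j}\{\langle v,x\rangle-m(v)\}\ge0 .$$

Let $y_j(x)$ be the maximizer, and let $y(x)=(y_j(x))$. Since $\varphi_j(2x)\ge2\varphi_j(x)+m(y_j(x))$, we have $H(y(x))\le\tilde f(2x)$. The affine function $\langle Qy(x),\cdot\rangle-H(y(x))$ lies below $\tilde f$ and touches it at $x$. Hence

$$\nabla\tilde f(x)=\sum_jy_j(x).$$

Let $x_n\rightharpoonup x$. Each $y_j$ is a continuous function of finitely many linear functionals, so $y_j(x_n)\to y_j(x)$. The tails $\sum_{j\ge J}y_j(x_n)$ are uniformly bounded by (18) and lie in $W_J$. They therefore tend weakly to zero as $J\to\infty$, uniformly in $n$. It follows that $\nabla\tilde f(x_n)\rightharpoonup\nabla\tilde f(x)$. ■

**Remark 1.** The change of function in Theorem 2 cannot be avoided. Let $E=\ell_p$, $1<p<\infty$, $p\ne2$, and $f=\frac12\|\cdot\|^2$. Then $\nabla f$ is not sequentially weakly continuous [13]. However,

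$$g(u+\sigma)=\tfrac12\big(\|u\|^{p'}+\|\sigma\|^{p'}\big)^{2/p'},\qquad p'=\frac{p}{p-1},$$

so (T) holds. A function as in (ii) is $\tilde f(x)=\sum|x_i|^p$.

We finish with the spaces that arise in applications to differential equations.

**Theorem 3.** Suppose that the separable reflexive space $E$ contains an isomorphic copy of a Banach function space that is not isomorphic to a Hilbert space. Then, for every admissible $f$ and every $L>0$, no $f$-Fejér algorithm is weakly convergent on $\mathcal P_L$.

This applies to $L_p(\Omega)$, $W^{k,p}(\Omega)$ and $W_0^{k,p}(\Omega)$ for $1<p<\infty$, $p\ne2$. A separable reflexive Banach function space satisfies the conditions of Theorem 2 if and only if it is isomorphic to a Hilbert space.

**Proof.** Suppose that $E$ satisfies the conditions of Theorem 2, and let a Banach function space $X$ embed in $E$. Then $X$ is superreflexive. We show that it is isomorphic to a Hilbert space.

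Put $\psi(x)=\Delta\tilde f(0,x)$ for $x\in X$. This function is convex and even. On any subset of $X$, it is bounded above exactly when the norm is, and it is bounded away from zero exactly when the norm is. If $x_n\rightharpoonup0$, then

$$\tilde f(x+x_n)-\tilde f(x_n)=\int_0^1\langle\nabla\tilde f(sx+x_n),x\rangle\,ds\to\tilde f(x)-\tilde f(0).$$

So $\psi(x+x_n)-\psi(x_n)\to\psi(x)$.

Let $\chi_n(\xi)=\operatorname{sign}\sin(n\xi_1)$ for $\xi\in\Omega$. By Lemma 3 and the Riemann–Lebesgue lemma, $x\chi_n\rightharpoonup0$ for all $x\in X$. Put $M(x)=\operatorname{Lim}\psi(x\chi_n)$. For every choice of signs,

$$\operatorname{Lim}_{n_1}\cdots\operatorname{Lim}_{n_N}\psi\Big(\sum_{i=1}^N\pm x_i\chi_{n_i}\Big)=\sum_{i=1}^N M(x_i).$$

By Lemma 3, the average over signs of $\|\sum\pm x_i\chi_{n_i}\|$ is $\asymp\|(\sum x_i^2)^{1/2}\|$. Hence, uniformly over finite families,

$$\Big\|\Big(\sum x_i^2\Big)^{1/2}\Big\|\asymp1\iff\sum M(x_i)\asymp1. \tag{20}$$

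Taking $N$ equal functions of norm $N^{-1/2}$, we get $M(x)\asymp\|x\|^2$ whenever $\|x\|^{-2}$ is an integer. Since $M(ax)$ is nondecreasing in $a\ge0$, this holds for all $\|x\|\le1$. Now (20) and homogeneity give

$$\Big\|\Big(\sum x_i^2\Big)^{1/2}\Big\|\asymp\Big(\sum\|x_i\|^2\Big)^{1/2}.$$

By Lemma 3, $X$ is isomorphic to a Hilbert space. Conversely, the square of an equivalent Hilbert norm satisfies condition (ii) of Theorem 2.

It remains to find $L_p$ inside the Sobolev spaces. Take a cube in $\Omega$ whose first edge is an interval $I$. Multiplying functions of $\xi_1$ by a fixed smooth bump in the other variables embeds $W_0^{k,p}(I)$ in $W_0^{k,p}(\Omega)\subseteq W^{k,p}(\Omega)$. The $k$-th derivative identifies $W_0^{k,p}(I)$ with a closed subspace of finite codimension in $L_p(I)$. Such a subspace is isomorphic to $L_p(I)$. ■

**Remark 2.** In the spaces of Theorem 3, Algorithm 1 has, for every admissible $f$ satisfying (4), a bounded run with at least two weak cluster points. This follows from Lemma 4. The adaptive step rule of [1] does not help. In the notation of that paper, its steps are constant when $L\le\tau/\lambda_1$, and our $L$ is arbitrary.

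## 7. Conclusions

We have characterized the separable reflexive spaces in which some deterministic Bregman–Fejér algorithm, for some admissible function, always converges weakly. They are exactly the spaces in which the customary weak continuity assumption can be met by an admissible function. For $p\ne2$ they include $\ell_p$ and exclude $L_p$ and $W^{k,p}$. In the latter spaces, a method with a general convergence guarantee must leave this class, as anchored methods do.

The results concern one fixed function that is finite on the whole space. They do not cover variable Bregman distances, entropy-type functions with a restricted domain, or randomized algorithms. We also do not know whether the function $\tilde f$ in Theorem 2 can be chosen strongly convex whenever $f$ is.
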